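# Expressive Power of Multivariate Projection via Galois Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks compute exactly the continuous piecewise affine functions. Li et al. replaced ReLU by the projection onto a cone, the Multivariate Projection Unit (MPU), and showed that one hidden ReLU layer cannot reproduce it. We determine what is gained at arbitrary depth and width. Give second-order cones rank 2 and the cone of $r\times r$ positive semidefinite matrices rank $r$. An analytic function on a closed ball is computed exactly by a network of rank $r\ge2$ if and only if it is algebraic, all its branches are real and grow at most linearly, and its Galois group has a subgroup chain with indices at most $r$. Expressive power depends only on the rank and grows strictly with it, with one exception: ranks 3 and 4 are equivalent. The obstruction is quantitative. A cone projection that such a network cannot compute takes $\Theta(\log\log(1/\varepsilon))$ units to approximate, whereas the usual scalar activations with bounded weights take $\Omega(\log(1/\varepsilon))$. We also show that $r\times r$ semidefinite projections compute the eigenvalues of every hyperbolic polynomial of degree $r$ exactly.

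## 1 Introduction

The activation function decides what a network can compute. For ReLU the answer is known: the continuous piecewise affine functions [2]. Li et al. [1] read a ReLU layer as a step of projected gradient descent over the orthant, and proposed to project onto other cones instead. They asked whether such Multi-Input Multi-Output (MIMO) activations are better than Single-Input Single-Output (SISO) ones.

Their theorem compares one second-order cone projection with one hidden layer of ReLUs. It leaves three questions open. What do deep networks of projections compute? Do larger cones add anything? Does the advantage survive approximation, and comparison with smooth scalar activations?

This paper answers these questions through Galois theory. A cone projection solves a symmetric eigenvalue problem, so a network builds a tower of field extensions. This gives necessary conditions. The converse is harder, because a network cannot simply evaluate an algebraic formula. It cannot even multiply two inputs, and every intermediate value must remain Lipschitz where denominators vanish or eigenvalues collide.

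We make three contributions:

- We characterize the analytic functions that cone networks compute exactly (Theorem 1), and the hyperbolic polynomials whose eigenvalues they compute (Theorem 2).
- We decide, for every pair of second-order or semidefinite cones, whether one activation can simulate the other (Theorem 3).
- We prove a quantitative Abel–Ruffini theorem, which gives the optimal size when exact simulation fails (Theorem 4). Together with a lower bound for scalar activations (Theorem 5), this separates MIMO from SISO exponentially at unrestricted depth.

Proofs are in Appendices A–G. Related works are discussed in Appendix H.

## 2 Networks of Cone Projections

### 2.1 Motivation: Conic Programs and Their Projections

Quadratic programs are special second-order cone programs, and these are special semidefinite programs. This chain motivates the design in [1]. We ask what becomes of it when the corresponding projections are used as activations.

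We write $|\cdot|$ for the Euclidean or Frobenius norm. In orthonormal coordinates $(t,h)\in\mathbb R\times\mathbb R^{m-1}$, the cone of [1] is $C_\alpha^{(m)}=\{|h|\le\tau t\}$, where $\tau=\tan\alpha$ and $0<\alpha<\pi/2$. Its projection is

$$
\Pi(t,h)=\Big(\max(t,\kappa),\ \min(|h|,\tau\kappa)\frac h{|h|}\Big),\qquad \kappa=\frac{\mathrm{ReLU}(t+\tau|h|)}{1+\tau^2},\tag{1}
$$

with second block $0$ when $h=0$. For $m=2$ this is a small ReLU network with two hidden layers, so we take $m\ge3$. The projection of a symmetric matrix $X\in\mathbb S^r$ onto the semidefinite cone $\mathbb S^r_+$ applies ReLU to its eigenvalues.

**Definition 1 (Rank).** A *cone* is one of $\mathbb S^r_+$, which has rank $r$, or $C_\alpha^{(m)}$ with $m\ge3$, which has rank 2. Rank 1 corresponds to ReLU.

**Definition 2 ($K$-network).** A $K$-network with $N$ units computes

$$
z_j=\Pi_K\big(T_j(x,z_1,\dots,z_{j-1})\big)\quad(1\le j\le N),\qquad g(x)=T_{N+1}(x,z_1,\dots,z_N).
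$$

The maps $T_j$ are affine, and their coefficients are the *weights*.

This includes feedforward networks of every depth and width. Conversely, skip connections can be removed by using $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$.

### 2.2 Method: The Galois Group of a Target

**Definition 3 (Galois width [3]).** The width $\mathrm{gw}(G)$ of a finite group is the least $r$ for which there is a chain $G=G_0\ge\dots\ge G_k=\{1\}$ with all indices $[G_j:G_{j+1}]\le r$.

The groups of width at most $r$ are closed under subgroups, quotients and finite products. For symmetric groups [3, Section 2.3],

$$
\mathrm{gw}(\mathfrak S_4)=3,\qquad \mathrm{gw}(\mathfrak S_n)=n\quad(n\ne4).\tag{2}
$$

Throughout, *generic* means outside a proper algebraic subset.

**Definition 4.** A polynomial $F(x,y)$ with real coefficients, $x\in\mathbb R^d$, is *totally real* if $F(x,\cdot)$ has only real roots for generic $x$. It is *$r$-solvable* if, in addition, its Galois group over $\mathbb R(x)$ has width at most $r$. It has *linear growth* if its roots satisfy $|y|\le C(1+|x|)$ for generic $x$.

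An analytic function $f$ on a ball is *algebraic* if $F(x,f(x))=0$ for an irreducible $F$. We apply the three terms to $f$ through $F$. They concern all roots and all of $\mathbb R^d$, including points outside the domain of $f$.

The splitting field of a totally real polynomial embeds in a field of real meromorphic germs, so it does not contain $i$. Its Galois group therefore equals its monodromy group, which is the Galois group over $\mathbb C(x)$.

### 2.3 Expressive Capability at Arbitrary Depth

Let $\mathbb B$ be the closed unit ball. The following three theorems are proved in Appendices A–D.

**Theorem 1 (Exact representation).** *Let $K$ have rank $r\ge2$, and let $f$ be analytic on a neighborhood of $\mathbb B$. The following are equivalent.*

1. *Some $K$-network equals $f$ on $\mathbb B$.*
2. *Some $K$-network equals $f$ on a nonempty open subset of $\mathbb B$.*
3. *The function $f$ is algebraic and $r$-solvable, and has linear growth.*

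For the second-order cone MPU, the group condition says that the order of the Galois group is a power of two.

**Example 1.** Consider functions on $[-1,1]$.

- Every cone of rank at least 2 computes $1/(1+x^4)$.
- No cone computes $x^2$, which grows too fast, or $\sqrt{2+x}$, which is not totally real.
- The largest root of $y^3-3(1+x^2)y-2x(1+x^2)$, which trisects an angle, is computed exactly by the cones of rank at least 3.

A homogeneous polynomial $p$ is *hyperbolic* in a direction $e$ if $p(e)\neq0$ and $p(ye-x)$ has only real roots $y$ for every real $x$. These roots are the *eigenvalues* of $x$. They need not be smooth where they collide.

**Theorem 2 (Hyperbolic eigenvalues).** *Let $K$ have rank $r\ge2$. A $K$-network computes the sorted eigenvalues of $p$ on all of $\mathbb R^d$ if and only if the Galois group of $p(ye-x)$ over $\mathbb R(x)$ has width at most $r$. This always holds when $\deg p\le r$.*

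**Remark 1.** The generalized Lax conjecture asserted that the cone on which all eigenvalues are nonnegative is defined by one linear matrix inequality. A counterexample is given in [5]. By Theorem 2, compositions of semidefinite projections nevertheless compute all the eigenvalues, using matrices of order $\deg p$.

**Theorem 3 (Hierarchy of cones).** *Let $K$ and $K'$ have ranks $r$ and $s$. A $K$-network computes $\Pi_{K'}$ on the entire space if and only if*

$$
s\le r\qquad\text{or}\qquad(r,s)=(3,4).
$$

The classes $\mathcal F_r$ of functions computed at rank $r$ are therefore well defined, and

$$
\underbrace{\mathcal F_1}_{\text{ReLU}}\subsetneq\underbrace{\mathcal F_2}_{\text{second-order cones}}\subsetneq\mathcal F_3=\mathcal F_4\subsetneq\mathcal F_5\subsetneq\mathcal F_6\subsetneq\cdots.
$$

**Remark 2.** Neither the angle $\alpha$ nor the dimension $m\ge3$ affects what a deep MPU network can compute. The equality $\mathcal F_3=\mathcal F_4$ has no counterpart for conic reformulations, since $\mathbb S_+^4$ has no lifted representation by $3\times3$ blocks [7].

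## 3 Extension: Approximation and Comparison with Scalar Activations

Exact impossibility does not by itself make approximation expensive. For instance, a single MPU with large weights approximates $x^2$ arbitrarily well. We now determine which obstructions persist.

Let $N_K(f,\varepsilon)$ be the least number of units in a $K$-network that is within $\varepsilon$ of $f$ on $\mathbb B$. Asymptotic notation refers to $\varepsilon\to0$ with $f$ and $K$ fixed. The next theorem is proved in Appendices E and F.

**Theorem 4 (Quantitative Abel–Ruffini theorem).** *Let $K$ have rank $r\ge2$.*

1. *Let $f$ be algebraic and analytic on a neighborhood of $\mathbb B$. If $f$ is $r$-solvable, then $N_K(f,\varepsilon)=O(1)$. Otherwise $N_K(f,\varepsilon)=\Theta(\log\log(1/\varepsilon))$.*
2. *If no $K$-network computes $\Pi_{K'}$, then $N_K(\Pi_{K'},\varepsilon)=\Theta(\log\log(1/\varepsilon))$.*

*The lower bounds allow arbitrary real weights. The $O(\log\log(1/\varepsilon))$ upper bounds hold with weights bounded independently of $\varepsilon$.*

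For comparison, fix $L$ and $\nu$. A *scalar network* is as in Definition 2, except that each unit applies its own continuous function $\sigma:\mathbb R\to\mathbb R$. We require that, outside at most $\nu$ break points, $\sigma$ is $C^2$ with $|\sigma'|,|\sigma''|\le L$. This covers ReLU, Leaky ReLU, ELU, GELU, SiLU, softplus, sigmoid, tanh and sine. The next theorem is proved in Appendix G.

**Theorem 5 (Scalar activations).** *Let $K'$ have rank at least 2. If a scalar network with $N$ units and weights bounded by $W\ge2$ is within $\varepsilon$ of $\Pi_{K'}$ on $\mathbb B$, then*

$$
N+1\ge c\,\frac{\log(1/\varepsilon)}{\log W},\qquad c=c(K',L,\nu)>0.
$$

*For piecewise affine activations, $N+1\ge c\log(1/\varepsilon)$ with arbitrary weights.*

**Remark 3.** Take the fixed target $\Pi_{\mathbb S^3_+}$, which neither second-order cone networks nor scalar networks compute. With bounded weights, the three-dimensional MPU needs $\Theta(\log\log(1/\varepsilon))$ units. Scalar networks of any depth need exponentially more.

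## 4 Conclusion

The exact expressive power of a cone activation is governed by its rank, through the Galois groups it can resolve. Non-real branches and large Galois width each force size $\Theta(\log\log(1/\varepsilon))$, while the growth obstruction disappears under approximation.

These results concern representation rather than training. Our constants depend on the target, and we give no useful size bound for the exact networks obtained through resolution of singularities. Such bounds, and a description of all nonsmooth functions in $\mathcal F_r$, remain open.

## Appendix A: Basic Constructions

In Appendices A–F, $K$ has rank $r\ge2$ unless stated otherwise, and *network* means a function computed by a $K$-network. Networks are Lipschitz, and are closed under composition and linear combinations. Since $\Pi_K$ is positively homogeneous, replacing every bias $b$ of $g$ by $be$ gives a network $\tilde g$ with

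$$
\tilde g(a,e)=e\,g(a/e)\quad(e>0),\qquad \tilde g(0,0)=0.\tag{3}
$$

**Lemma 1.** *ReLU, max, min and Euclidean norms are networks. For each $C$, some network equals $(t,v)\mapsto tv/|v|$ wherever $|t|\le C|v|$, with value $0$ at the origin. The projection onto every cone of rank at most $r$ is a network.*

*Proof.* The cone $\mathbb S^2_+$ is isometric to $C^{(3)}_{\pi/4}$. Padding with zeros therefore gives (1) with $m=3$ and some $\tau$. The first coordinates of $\Pi(t,0)$ and $\Pi(0,h)$ are $\mathrm{ReLU}(t)$ and $\tau|h|/(1+\tau^2)$. Longer norms follow by iteration.

For $|t|\le\min(\tau,1/\tau)|h|$, the second block of (1) is $(\tau^2h+\tau th/|h|)/(1+\tau^2)$. Rescaling $t$ and taking $h=(v_i,|(v_j)_{j\ne i}|)$ gives $tv_i/|v|$.

Formula (1) now gives every second-order cone projection. Smaller semidefinite cones are obtained by padding. ∎

Fix a point $x_0$ of a set $X\subset\mathbb R^d$, and consider germs of functions on $X$ at $x_0$. Let $\mathcal N$ be the space of germs of networks. Call a germ $\varphi$ a *multiplier* if $\varphi\mathcal N\subset\mathcal N$. Multipliers form a ring contained in $\mathcal N$. Put

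$$
\mathcal O=\{a/e:\ a,e\text{ multipliers},\ e(x_0)>0\}.
$$

**Lemma 2.** *The ring $\mathcal O$ contains $\mathcal N$ and is closed under applying networks. Its elements that do not vanish at $x_0$ are invertible. If $v\in\mathcal O^n$ and $v(x_0)\ne0$, then the entries of $v/|v|$ are multipliers.*

*Proof.* For $v\in\mathcal N^n$, the last claim follows from Lemma 1. Multiplying by a positive common denominator gives it for $v\in\mathcal O^n$. Taking $v=(1,g)$ shows that each $g\in\mathcal N$ lies in $\mathcal O$. Closure under networks follows from (3), and invertibility is immediate. ∎

In particular, the Gram–Schmidt process, applied to vectors in $\mathcal O^n$ that are independent at $x_0$, produces vectors of multipliers.

**Lemma 3 (Gluing).** *A continuous function $f$ that agrees with a network near each point of a compact set $X$ agrees with one network on $X$. If $f$ is positively homogeneous and $X$ is the unit sphere, then $f$ is a network on the entire space. Both statements also hold for $\varepsilon$-approximations on fixed neighborhoods, with error $\varepsilon|x|$ in the second. They preserve the order of the size and the boundedness of the weights.*

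*Proof.* Cover $X$ by finitely many balls with centers $c_j$ and radii $\rho_j$, such that the local network $g_j$ is valid on the part of $X$ in the doubled ball. Let $C\ge\sup_X|f|$ and

$$
g(x)=\min_j\Big\{\max(g_j(x),-C)+\frac{2C}{\rho_j}\mathrm{ReLU}(|x-c_j|-\rho_j)\Big\}.
$$

On $X$, every term is at least $f-\varepsilon$ and some term is at most $f+\varepsilon$. This includes $\varepsilon=0$. In the homogeneous case use $\tilde g(x,|x|)$. ∎

**Lemma 4.** *The projection $\Pi_{\mathbb S_+^n}$ is a network if and only if the sorted eigenvalue map on $\mathbb S^n$ is. In particular, both are networks for $n\le r$.*

*Proof.* The case $n=1$ is clear. Either hypothesis passes to smaller orders, by padding $X$ with a diagonal entry $0$ or $|X|$. By induction, both maps are networks in all orders below $n$.

Let $X_0$ be nonscalar, and choose $c$ strictly between two consecutive distinct eigenvalues. Near $X_0$, one of

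$$
\Pi_{\mathbb S_+^n}(X-cI),\qquad\prod_{\lambda_j(X)<c}(X-\lambda_j(X)I)
$$

has entries in $\mathcal O$. Its range is the sum of the eigenspaces with eigenvalue above $c$. Choose columns that form a basis of this range at $X_0$, complete them by constant vectors, and apply Gram–Schmidt. This gives an orthogonal matrix $U$ of multipliers with $U^\top XU=\mathrm{diag}(X_1,X_2)$.

The blocks have entries in $\mathcal N$. Hence so do their merged sorted eigenvalues and the matrix $\Pi(X)=U\,\mathrm{diag}(\Pi(X_1),\Pi(X_2))U^\top$.

Near a nonzero scalar matrix, $\Pi$ is linear. For the eigenvalues, subtract the scalar part and work among traceless matrices. Lemma 3 on the unit sphere finishes both cases. ∎

## Appendix B: Proof of Necessity in Theorem 1

We show that every open set contains a ball on which a given network $g$ is algebraic and $r$-solvable, with linear growth.

All quantities in the network are semialgebraic. We can therefore choose a ball on which they are analytic, along with the eigenvalues of each unit's input, and on which these eigenvalues have constant signs and multiplicities. For a second-order cone, we require instead that the partial norms of $h$ are analytic and that one case of (1) applies throughout.

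On this ball there is a tower of fields of meromorphic functions

$$
E_0=\mathbb R(x),\qquad E_j=E_{j-1}(\theta_j)\quad(1\le j\le k),
$$

where $\theta_j$ is an eigenvalue of a symmetric matrix $A_j$ of order at most $r$ over $E_{j-1}$. We can choose the tower so that each unit acts on its input by a symmetric idempotent matrix $R$ over $E_k$:

- For a semidefinite unit, adjoin the eigenvalues of its input. The projector $P$ onto the positive eigenspaces is then defined over the field, and $R$ is $X\mapsto PXP$.
- For a second-order cone, adjoin $|h|$ through repeated eigenvalues of matrices $\left(\begin{smallmatrix}a&b\\b&-a\end{smallmatrix}\right)$. Then $R$ is $0$, $I$, or the orthogonal projector onto $(1,\tau h/|h|)$.

**Width.** The normal closure of $E_k$ is obtained by adjoining the conjugate towers one after another. Every step has degree at most $r$, so its Galois group has width at most $r$. The group of the irreducible polynomial $F$ of $g$ is a quotient of it.

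**Reality and growth.** Choose a nonzero polynomial $q(x)$, divisible by the leading coefficient of $F$, and put $B_0=\mathbb R[x,1/q]$. We may arrange that $A_j$ is defined over $B_0[\theta_1,\dots,\theta_{j-1}]$ and every $R$ over $B_0[\theta_1,\dots,\theta_k]$. The latter ring is integral over $B_0$.

Let $x$ be real with $q(x)\neq0$, and let $y$ be any complex root of $F(x,\cdot)$. By integrality, evaluation of $B_0[g]$ at $(x,y)$ extends to a homomorphism $\psi:B_0[\theta_1,\dots,\theta_k]\to\mathbb C$.

Inductively, $\psi(A_j)$ is real symmetric, so its eigenvalue $\psi(\theta_j)$ is real. Hence $y=\psi(g)$ is real. Each $\psi(R)$ is a real symmetric idempotent and so has norm at most one. Propagating this bound through the affine maps gives $|y|\le C(1+|x|)$. ∎

## Appendix C: Computing the Roots of Real-Rooted Polynomials

A *model* is a nonempty compact irreducible nonsingular real algebraic set $M$ in a Euclidean space. Let $\mathcal R(M)$ be its ring of regular functions, that is, rational functions whose denominators vanish nowhere on $M$. This ring is integrally closed, with fraction field $\mathbb R(M)$. Generic points are dense in $M$.

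**Proposition 1.** *Let $Q\in\mathcal R(M)[y]$ be monic and real-rooted at every point of $M$. If its Galois group over $\mathbb R(M)$ has width at most $r$, then its sorted roots are networks on $M$.*

We use three classical results.

**(P) Positivstellensatz** [8, Corollary 4.4.3]. If a polynomial $u$ is nonnegative on a real algebraic set, then $su=u^{2k}+s'$ there, for some $k$ and some sums of squares $s,s'$. Writing $u=s(u^{2k}+s')/s^2$ shows that a nonnegative regular function is a sum of squares of functions that are regular wherever it is positive.

**(H1) Resolution** (Hironaka; see [9, Chapter 3]). Let $\xi$ be a nonsingular real point of an irreducible real variety $V$. Take finitely many rational functions that are regular at $\xi$ and bounded on the generic real points. There is a model birational to $V$, and isomorphic to it near $\xi$, on which they are regular.

To obtain this form, resolve the projective closure of their graph. The real locus is affine [8, Theorem 3.4.4], and boundedness excludes real poles.

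**(H2) Order reduction** [9, Theorem 3.69]. Let $\Delta\ne0$ be a regular function on an irreducible smooth variety in characteristic zero. There is a finite sequence of blow-ups with smooth centers with the following properties. Each center lies in the locus where the current function has order at least 2. After each blow-up, the function is pulled back and divided by the square of a local equation of the exceptional divisor. At the end its order is below 2 everywhere.

Note that *every regular function $h$ on a model is a network*. Indeed, for large $C$, (P) gives a regular vector $(h,u_1,\dots,u_k)$ of constant norm $C$. Its entries lie in $\mathcal O$ at each point, so Lemmas 2 and 3 apply.

### C.1 Selections

We will construct symmetric matrices with prescribed eigenvalues. These are not unique, so we allow several candidates.

Let $S(x)$, $x\in M$, be nonempty subsets of a fixed bounded set. A *selection* of $S$ is a finite list of networks $g_j$, the candidates, and $P_j$, the penalties, such that

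$$
\mathrm{dist}(g_j(x),S(x))\le P_j(x),\qquad\min_jP_j(x)=0.
$$

An *$\mathcal O$-selection* at a point is defined in the same way, near that point, with germs in $\mathcal O$. We need three observations.

- If a scalar network $\varphi$ with Lipschitz constant $L$ is constant on each $S(x)$, then its value there is $\min_j(\varphi(g_j)+LP_j)$. This is a network for a selection, and lies in $\mathcal O$ for an $\mathcal O$-selection.
- Selections of $S_1$ and $S_2$ give one of $S_1\times S_2$, by pairing candidates and adding penalties.
- Selections by networks near every point give a selection on $M$. As in Lemma 3, add to each $|P_j|$ a large multiple of $\mathrm{ReLU}(|x-c|-\rho)$.

### C.2 Branches and Realizations

Let $\mathcal A$ be a product of finite field extensions of $\mathbb R(M)$, of total dimension $m$. Evaluating a primitive element at the roots of its polynomial gives each element of $\mathcal A$ its $m$ *branches* at a generic point. We assume that all branches are real.

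Call an element *integral* if it is integral over $\mathcal R(M)$. Equivalently, its characteristic polynomial has regular coefficients. For a tuple of integral elements, the traces of all monomials are regular and determine the unordered list of branches. This list therefore extends continuously to all of $M$.

Call $\mathcal A$ *good* if the following holds for every model $M'$ of the same dimension with a dominant regular map to $M$: the sorted branches of every integral element of $\mathcal A\otimes\mathbb R(M')$ are networks on $M'$.

The field $\mathbb R(M)$ is good, and goodness is preserved by such changes of model. It also passes to direct factors of $\mathcal A$, since an element of one factor can be extended by a large constant on the others.

A *realization* of real polynomials $(q,w)$, with $q$ monic and $\deg w<\deg q$, is a symmetric matrix $C$ and a vector $b$ such that

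$$
\det(yI-C)=q(y),\qquad b^\top(yI-C)^{-1}b=\frac{w(y)}{q(y)}.
$$

Both $|C|^2$ and $|b|^2$ are polynomials in the coefficients of $(q,w)$. If $q$ is real-rooted, then $(q,\partial_yq)$ is realized by a diagonal matrix and $b=(1,\dots,1)$.

**Lemma 5.** *Let $\mathcal A$ be good. Take a tuple $z$ of integral elements, and finitely many pairs $(q_k,w_k)$ in $\mathcal A[y]$ with integral coefficients, where $q_k$ is monic of degree $n_k\le r$. Assume that every branch of every pair has a realization at generic points.*

*Let $S(x)$ consist of all lists that give, for each of the $m$ branches in some order, its value of $z$ and a realization of each of its pairs. Then $S$ has a selection.*

*Proof.* By compactness and continuity, $S(x)$ is nonempty everywhere. We use lexicographic induction on $(\sum_kn_k^2,\ m)$, over all models, algebras and data.

**Step 1: centering.** Shift each matrix to have trace zero, and append the shifts to $z$. Then subtract from $z$ its mean over the branches, which is regular on $M$. A network undoes these changes.

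All elements of $S(x)$ have the same squared norm $\Delta(x)$. It is the trace of an integral element, so it is regular. If $\Delta\equiv0$, then $S=\{0\}$ and we are done. This covers the case of one branch and no pairs.

**Step 2: reduction to $\Delta>0$.** Apply (H2) to a smooth variety with real locus $M$. Let the regular vector $v$ generate the ideal of the first center, and put

$$
\widehat M=\overline{\{(x,\omega,t):\ v(x)=t\omega,\ |\omega|=1,\ t\ne0\}}.
$$

This is an unramified double cover of the real blow-up. It is a disjoint union of models, and $t$ is a reduced equation of its smooth exceptional divisor. The function $\Delta/t^2$ is regular, and the remaining blow-ups pull back to an order reduction for it.

Rescale the data on $\widehat M$ so that all entries $z,C,b$ are divided by $t$. The rescaled realizations are bounded, because their squared norm is $\Delta/t^2$. Each coefficient of the characteristic polynomial of a rescaled datum is thus a bounded quotient of a regular function by a power of $t$. Such a quotient is regular, since $t=0$ is a smooth hypersurface. So the rescaled data are integral, and they are still centered. Their set $\widehat S$ satisfies $t\widehat S=S$ where $t\neq0$.

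Suppose $(\hat g_j,\hat P_j)$ is a selection of $\widehat S$. Define

$$
g_j(x)=|v|\,\hat g_j(x,v/|v|,|v|),\qquad P_j(x)=|v|\,\hat P_j(x,v/|v|,|v|),
$$

with value $0$ where $v=0$. By (3), these are networks of $(|v|x,\ v,\ |v|^2,\ |v|)$. Those inputs are networks on $M$, because $|v|x_i=|(x_i+c)v|-c|v|$ for large $c$. Where $v=0$ we have $\Delta=0$ and $S=\{0\}$. Hence $(g_j,P_j)$ is a selection of $S$.

Repeating this argument, we may assume that $\Delta$ has order below 2 everywhere. Since it is nonnegative, it is then positive on $M$.

It now suffices to find an $\mathcal O$-selection at each point $x_0$. To see this, discard the candidates with $P_j(x_0)>0$. Replace each remaining $g_j$ by $\sqrt\Delta\,g_j/|g_j|$, which at most doubles its distance to $S$. The result is a network germ, because $\sqrt\Delta$ is the norm of a regular vector by (P), and $g_j/|g_j|$ consists of multipliers. Replace $P_j$ by a large multiple of its numerator. These local selections by networks then glue.

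**Step 3: changing the model near $x_0$.** Suppose that a monic real-rooted $Q\in\mathcal R(M)[y]$ has its sorted roots in $\mathcal O$. A threshold that is not a root at $x_0$ splits it locally as $Q=Q_1Q_2$, and the factors have coefficients in $\mathcal O$. They are coprime at $x_0$, so the variety of monic factorizations of $Q$ is étale over $M$ at the corresponding point $\xi$. Let $V$ be its component through $\xi$. We also allow $V=M$.

Consider new data in $\mathcal A\otimes\mathbb R(V)$ that are integral over the local ring at $\xi$ and have bounded branches at generic real points. Apply (H1) to the coefficients of their characteristic polynomials and to the coordinates of $M$. We obtain a model $M'\to M$ on which the new data are integral.

Near $\xi$, the coordinates of $M'$ lie in $\mathcal O$ as functions of $x$. So a selection on $M'$ yields an $\mathcal O$-selection at $x_0$.

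**Step 4: three cases.**

*(a) Some entry of $z$, or some coefficient of a pair, has unequal branches at $x_0$.* Let $Q$ be its characteristic polynomial. Its sorted roots are networks because $\mathcal A$ is good. Split it nontrivially as in Step 3. By the Chinese remainder theorem, $\mathcal A\otimes\mathbb R(V)$ is a product of two good algebras of smaller dimension. Apply the induction hypothesis to both and concatenate the lists.

*(b) For some pair $(q,w)$, all branches of $\beta=|b|^2$ are nonzero at $x_0$.* Where $\beta\ne0$, an orthogonal change of basis puts any realization in the form

$$
b=\sqrt\beta\,e_1,\qquad C=\begin{pmatrix}c&\bar b^\top\\ \bar b&\bar C\end{pmatrix}.\tag{4}
$$

By the Schur complement formula, (4) realizes $(q,w)$ exactly when $(\bar C,\bar b)$ realizes $(\bar q,\bar w)$, where

$$
\bar q=w/\beta,\qquad q=(y-c)\bar q-\bar w.
$$

Euclidean division expresses $c,\bar q,\bar w$ polynomially in the old coefficients and $1/\beta$. They are therefore integral over the local ring at $x_0$, and (4) shows that their branches are bounded. Append $c,\beta$ to $z$. Replace the pair by $(\bar q,\bar w)$, or drop it if $\deg q=1$. Step 3 with $V=M$ and the induction hypothesis give an $\mathcal O$-selection for the new data.

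To assemble (4), we must take the square root of $\beta$. Let $s_0=1,s_1,\dots,s_m$ be the elementary symmetric functions of its branches. They are regular and nonnegative on $M$, and positive at $x_0$. By the characteristic equation, the function

$$
\varphi(x,y)=\left(\frac{\sum_{i\text{ even}}s_{m-i}(x)\,y^i}{\sum_{i\text{ odd}}s_{m-i}(x)\,y^{i-1}}\right)^{1/2}\qquad(0\le i\le m)
$$

sends each branch of $\beta$ to its square root. By (P), $\varphi$ is a quotient of norms of nonvanishing vectors, which are polynomial in $y$ with coefficients regular at $x_0$. So it maps $\mathcal O$ to $\mathcal O$ and is Lipschitz in $y$ on bounded sets. Apply it to the candidates, assemble (4), and multiply the penalties by a constant.

*(c) Neither case applies.* At $x_0$ all branches agree, so the centered tuple $z$ vanishes there, as does every $b$. Since $\Delta(x_0)>0$, some traceless matrix is nonzero. Its polynomial $q$, of degree $n$, has at least two distinct roots at $x_0$.

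Apply the argument of (b) to the single auxiliary pair $(q,\partial_yq)$, for which $\beta=n$. That argument uses the induction hypothesis only for one pair of degree $n-1$. It gives an $\mathcal O$-selection of matrices whose characteristic polynomials are the branches of $q$. Let $Q\in\mathcal R(M)[y]$ be the product of these branches. Since $n\le r$, Lemma 4 shows that the sorted roots of $Q$ lie in $\mathcal O$.

Split $Q=Q_1Q_2$ nontrivially as in Step 3. Over $\mathcal A\otimes\mathbb R(V)$ we obtain

$$
q=q^{(1)}q^{(2)},\qquad q^{(i)}=\gcd(q,Q_i),\qquad \frac wq=\frac{w^{(1)}}{q^{(1)}}+\frac{w^{(2)}}{q^{(2)}}.
$$

The degrees of the two factors are positive. They are the same on every branch, because all branches agree at $x_0$.

The monic factors have integral coefficients, and their resultant has nonzero branches at $\xi$. So the $w^{(i)}$ are integral over the local ring at $\xi$ too. At generic real points the factors are coprime. There, every realization of $(q,w)$ splits orthogonally into realizations of the two new pairs, which are consequently realizable and bounded.

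Replacing $(q,w)$ by these two pairs decreases $\sum_k n_k^2$. Apply Step 3 and the induction hypothesis, and take direct sums of the realizations. ∎

### C.3 Proof of Proposition 1

The splitting field of $Q$ has only real branches. It is the top of a tower $\mathbb R(M)=E_0\subset\dots\subset E_k$ with steps of degree at most $r$. We show by induction that each $E_j$ is good.

Let $a\in E_j\otimes\mathbb R(M')$ be integral, and let $q$ be its characteristic polynomial over $E_{j-1}\otimes\mathbb R(M')$. It has degree at most $r$, integral coefficients and real-rooted branches. Apply Lemma 5 to $(q,\partial_yq)$. By Lemma 4, a network computes and sorts all eigenvalues of the matrices in a list. Its value on $S(x)$ is the sorted list of branches of $a$. Hence $E_j$ is good.

Each root of $Q$ is an integral element of $E_k$. Its branches are the roots of its irreducible polynomial, each repeated equally often. Removing repetitions and merging over the irreducible factors of $Q$ proves the proposition. ∎

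## Appendix D: Proofs of Theorems 1–3

We use the following form of the Artin–Mazur theorem [8, Theorem 8.4.4].

**Lemma 6.** *Let $f$ be an algebraic analytic germ at $x_0$, and let $B$ be the integral closure of $\mathbb R[x]$ in $\mathbb R(x,f)$. The elements of $B$ are analytic at $x_0$, and evaluation defines a real point $\xi$ of $\operatorname{Spec}B$. The projection to $x$-space is étale at $\xi$, and $f$ lies in the local ring $B_\xi$. In particular, $f$ is a coordinate of a solution $y(x)$ of a square polynomial system with invertible Jacobian in $y$.*

*Proof.* The ring of analytic germs is integrally closed, so it contains $B$. This gives an analytic section of the projection. A normal variety is analytically irreducible, so the section fills a neighborhood of $\xi$, and the projection is étale there. Finally, $f$ lies both in the fraction field of $B_\xi$ and in its completion. By faithful flatness it lies in $B_\xi$. ∎

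**Proof of Theorem 1.** Clearly (1) implies (2). Appendix B and analytic continuation show that (2) implies (3).

Assume that $f$ is $r$-solvable, and fix $x_0\in\mathbb B$. We first prove

$$
f\in B_\xi\subset\mathcal O.\tag{5}
$$

The characteristic polynomial of any $b\in B$ is monic over $\mathbb R[x]$ and $r$-solvable. Pass to the unit sphere $M\subset\mathbb R^{d+1}$ by $x=u/u_0$, and multiply the roots by a high power of $u_0$. The coefficients become regular on $M$, and the Galois group can only shrink. Proposition 1, evaluated at $(u_0,u)=(1,x)/|(1,x)|$, shows that the original sorted roots lie in $\mathcal O$.

Choose $a\in B$ equal to 1 at $\xi$ and to 0 at the other points of the finite fiber over $x_0$. Only one branch passes through $\xi$. So for every sufficiently large $C$, the germ $b+Ca$ is the largest root of its characteristic polynomial, and it lies in $\mathcal O$. Two values of $C$ give $b\in\mathcal O$. This proves (5).

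Now assume linear growth too. For large $C$, the function $C^2(1+|x|^2)-f^2$ is positive at $\xi$ and nonnegative at generic real points of $\operatorname{Spec}B$. By density, it is nonnegative at all real points of a smooth affine neighborhood of $\xi$ on which $f$ is regular. By (P), it equals $\sum_i v_i^2$ with $v_i\in B_\xi$.

The vector $v=(f,v_1,v_2,\dots)$ has entries in $\mathcal O$ and norm $C|(1,x)|$. Therefore

$$
f=C\,|(1,x)|\cdot\frac f{|v|}
$$

is a network times a multiplier. It is a network near $x_0$, and Lemma 3 gives (1). ∎

**Proof of Theorem 2.** The case $d=1$ is trivial, so let $d\ge2$ and let $M$ be the unit sphere. The substitution $x=t\omega$ embeds $\mathbb R(x)$ in $\mathbb R(M)(t)$ and scales all roots by $t$. So the Galois group over $\mathbb R(M)$ is a subgroup of the original one. Proposition 1 and homogeneity prove sufficiency.

Conversely, suppose the sorted eigenvalues are networks. Appendix B applies to each irreducible factor of $p(ye-x)$, and the full Galois group embeds in the product of their groups. ∎

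**Proof of Theorem 3.** For $r=1$, the case $s=1$ is trivial, and Theorem 5 excludes $s\ge2$. Let $r\ge2$. Lemma 1 covers $s\le r$. The determinant on $\mathbb S^4$ is hyperbolic, and its group has width at most 3. Theorem 2 and Lemma 4 therefore cover $(r,s)=(3,4)$.

In the remaining cases $K'=\mathbb S_+^s$, and $\mathrm{gw}(\mathfrak S_s)>r$ by (2). Consider the open set where $X$ has one positive and $s-1$ negative eigenvalues. There $\operatorname{tr}\Pi_{K'}(X)$ is an analytic root of $\det(yI-X)$.

This polynomial has monodromy group $\mathfrak S_s$. Indeed, start at $\mathrm{diag}(1,\dots,s)$ and exchange two adjacent entries along complex half-circles. Return to the starting matrix by conjugating with a path of real rotations, which keeps the eigenvalues fixed. These loops give all adjacent transpositions. So the root is not $r$-solvable, and Appendix B excludes a network. ∎

## Appendix E: Proof of the Lower Bounds in Theorem 4

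The main step shows that a very accurate algebraic approximation inherits the monodromy of its target, whatever the size of its coefficients.

**Proposition 2 (Stability of monodromy).** *Let $f$ be algebraic and analytic on a real interval $I$, with irreducible polynomial $F(t,y)$. There is a constant $C=C(f,I)$ with the following property.*

*Let $P\in\mathbb R[t,y]$ be squarefree of degree at most $D$, where $D\ge2$. Suppose that $P(t,\cdot)$ has a root within $\varepsilon$ of $f(t)$ for every $t\in I$, and that*

$$
\log(1/\varepsilon)\ge CD^2\log D.
$$

*Then the monodromy group of $F$ is a quotient of a subgroup of that of $P$. If $P$ is totally real, so is $F$.*

*Proof.* **Fixed data.** Let $\Xi\subset\mathbb C$ be the set of zeros of the leading coefficient and discriminant of $F$. Choose finitely many based loops, made of horizontal and vertical segments, that generate $\pi_1(\mathbb C\setminus\Xi)$.

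Let $\Omega\subset\mathbb C\setminus\Xi$ be a compact set containing a neighborhood of these loops and an interval $I_0\subset I$. If $F$ is not totally real, let $\Omega$ also contain a real interval $I_1$ over which $F$ has a non-real root. Fix $\rho_0>0$ smaller than half the distance between any two roots of $F(t,\cdot)$, for all $t\in\Omega$.

Since $f$ is real, $F$ is irreducible over $\mathbb C$. Let $\Sigma$ be its compact Riemann surface, with meromorphic coordinates $(t,w)$. Expand

$$
P(t,w+u)=\sum_{k=0}^Dc_ku^k,
$$

and omit the $c_k$ that vanish identically on $\Sigma$. Each remaining $c_k$ has $O(D)$ zeros and poles, counted with multiplicity. Its poles lie over $\Xi\cup\{\infty\}$.

**Size of the coefficients.** Let $Z\subset\mathbb C$ consist of the finite $t$-values of the zeros of the $c_k$, and the zeros of the leading coefficient and discriminant of $P$. Then $|Z|=O(D^2)$. Call $t\in\Omega$ *safe* if $\mathrm{dist}(t,Z)\ge c/D^2$.

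The real parts of unsafe points form a set of measure $O(c)$, and so do their imaginary parts. For a small fixed $c$, each chosen interval therefore contains a set of safe points of positive measure. Moreover, a small common translate of the loops is entirely safe: choose the horizontal shift to clear the vertical segments, and the vertical shift to clear the horizontal ones.

Fix a smooth metric on $\Sigma$. There is a Green function $G(p,q)=\log\mathrm{dist}(p,q)+O(1)$ such that every nonzero meromorphic $h$ satisfies [10, Chapter II]

$$
\log|h(p)|=\text{const}+\sum_q\operatorname{ord}_q(h)\,G(p,q).
$$

A point over a safe $t$ has distance $\Omega(D^{-2})$ from all zeros and poles of the $c_k$. Hence there are real numbers $a_k$ such that, at every such point $p$,

$$
\big|\log|c_k(p)|-a_k\big|\le H,\qquad H=O(D\log D).\tag{6}
$$

**One term dominates.** The convex function $s\mapsto\max_k(a_k+ks)$ has at most $D$ corners. Put $\ell=2H+\log(2D)$. For large $C$, the interval $[\log\varepsilon,\log\rho_0]$ is longer than $2\ell(D+1)$. It therefore contains an interval $[s-\ell,s+\ell]$ on which a single index $k$ attains the maximum.

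Evaluating at the two endpoints gives $a_j+js\le a_k+ks-\ell$ for all $j\ne k$. With $\rho=e^s\in(\varepsilon,\rho_0)$, estimate (6) yields

$$
\sum_{j\ne k}|c_j(p)|\rho^j\le\tfrac12|c_k(p)|\rho^k
$$

at every point over a safe $t$. By Rouché's theorem, the disc of radius $\rho$ around *each* root of $F(t,\cdot)$ contains exactly $k$ roots of $P(t,\cdot)$, with none on its boundary. These discs are disjoint. The hypothesis at a safe point of $I_0$ shows that $k\ge1$.

**Conclusion.** Follow any product of the translated loops and their inverses. Roots of $P$ cannot leave their moving discs. If the loop fixes all roots of $P$, it therefore fixes every disc, and so every root of $F$. The loops generate the monodromy group of $F$, which proves the first claim.

At a safe point of $I_1$, the disc around a non-real root is disjoint from its conjugate. It thus contains a non-real root of $P$, which proves the second. ∎

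**Proof of the lower bounds.** In both parts of Theorem 4, the target or its trace agrees on an open subset of $\mathbb B$ with an algebraic analytic function $f$ that is not $r$-solvable.

Restrict to a generic real line meeting that subset. If $f$ is not totally real, choose the line to meet also the open set where its polynomial has non-real roots. By Zariski's theorem [11, Chapter 4], the fundamental group of the complement of a hypersurface is generated by loops in a generic line. Real lines are Zariski dense among complex lines, so we may choose the line to preserve the monodromy group. The restricted function is still not $r$-solvable.

Let $g$ be the restriction of an $\varepsilon$-approximating network with $N$ units. Let $P$ be the product of the distinct irreducible polynomials of its analytic pieces. By Appendix B, $P$ is $r$-solvable. By continuity, $P(t,g(t))=0$ everywhere.

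We claim that $\deg P\le2^{O(N+1)}$, independently of the weights. The graph of $\Pi_K$ is semialgebraic, so it is the projection of a fixed real algebraic set. Summing squares, we can describe the graph of $g$ by one equation of bounded degree with $O(N)$ existential variables.

Quantifier elimination [12, Theorem 14.16] converts such a formula in two free variables into sign conditions on $2^{O(N+1)}$ polynomials of degree $2^{O(N+1)}$. The graph has empty interior, so the product of the nonzero ones vanishes on it. Hence $P$ divides this product, which proves the claim.

The conclusion of Proposition 2 would make $f$ $r$-solvable. Its hypothesis must therefore fail, so $\log(1/\varepsilon)\le2^{O(N+1)}$. This gives $N=\Omega(\log\log(1/\varepsilon))$. ∎

## Appendix F: Proof of the Upper Bounds in Theorem 4

**Bounded size.** If $f$ is $r$-solvable, (5) writes it locally as a quotient of networks with positive denominator. As $\eta\to0$,

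$$
\frac{2(|(1,\eta u)|-1)}{\eta^2}\to u^2,\qquad\frac{2(|(u,\eta)|-u)}{\eta^2}\to\frac1u\quad(u>0),
$$

uniformly on compact sets. Products and quotients can thus be approximated arbitrarily well at fixed size. Lemma 3 gives $N_K(f,\varepsilon)=O(1)$.

**Bounded weights.** Call a locally Lipschitz map *fast* if each point has a neighborhood on which the map can be $\varepsilon$-approximated with $O(\log\log(1/\varepsilon))$ units and weights bounded independently of $\varepsilon$. When composing networks, we pass intermediate values through $\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$, so that weights do not accumulate. Compositions of fast maps are fast.

Consider polynomial maps $p:\mathbb R^n\to\mathbb R^n$ of fixed degree, near one $p_0$ that has a zero with invertible Jacobian. Translate that zero to the origin. We claim that the nearby zero of $p$ is a fast function of its coefficients.

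Let $\zeta=-Dp(0)^{-1}p(0)$ be the Newton step. Apply Gram–Schmidt to the rows of $[Dp(0),\ p(0)]$, followed by $e_{n+1}$. The last vector obtained is $(\zeta,1)/|(\zeta,1)|$. Hence $\delta=\zeta/|(\zeta,1)|$ consists of multipliers. The Taylor shift

$$
(p,y)\longmapsto\big(p(\cdot+\delta),\ y+\delta\big)
$$

is therefore computed *exactly* by one fixed network near $(p_0,0)$.

Since $\delta=\zeta+O(|\zeta|^3)$, we have $|\delta|\le C|p(0)|$ and $|p(\delta)|\le C|p(0)|^2$. Start from $(p,0)$ with $p$ close enough to $p_0$. The iterates stay where the network is valid, and after $k$ steps $y$ is within $O(2^{-2^k})$ of the zero. This proves the claim.

Linear equations in one unknown show that division is fast. So is multiplication, since $uv=u/(1/(v+c))-cu$ for a constant $c$ with $v+c\neq0$. Polynomials are therefore fast. By Lemma 6, every algebraic analytic function is fast. Lemma 3 completes part 1.

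For part 2, we show by induction on $s$ that $\Pi_{\mathbb S_+^s}$ is fast. The case $s=1$ is exact. Near a nonscalar matrix, the orthogonal matrix $U$ in the proof of Lemma 4 can be built from the spectral projector onto the eigenvalues above $c$. It is then algebraic and analytic. The identity

$$
\Pi(X)=U\,\mathrm{diag}(\Pi(X_1),\Pi(X_2))\,U^\top
$$

expresses $\Pi$ as a composition of fast maps. Near a nonzero scalar matrix, $\Pi$ is linear. Lemma 3 on the unit sphere gives error at most $\varepsilon|X|$ on the entire space. ∎

## Appendix G: Proof of Theorem 5

On a suitable two-dimensional subspace, a linear functional of $\Pi_{K'}$ is a positive multiple of the Euclidean norm. Take $t=0$ in (1), or take a traceless $2\times2$ block. On the segment $\rho(1,u)$, with $0\le u\le1$ and $\rho\le1/2$, the network thus approximates $\rho\sqrt{1+u^2}$ within $O(\varepsilon)$.

Let $\Lambda=CW$, with $C$ sufficiently large in terms of $K'$ and $L$. By induction on $j$, the input of unit $j$ ranges along the segment over an interval $J_j$ of length at most $\Lambda^j\rho$.

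Replace its activation by the piecewise affine interpolant at the endpoints of $J_j$ and at the break points inside it, extended by constants. The replacement is $L$-Lipschitz, has at most $\nu+3$ pieces, and has error at most $L|J_j|^2$ on $J_j$. Propagating these errors changes the output by at most $\Lambda^{3N+1}\rho^2$.

Each modified unit splits each existing affine piece of the segment into at most $\nu+3$ pieces. So the modified output is affine on some interval of length at least $(\nu+3)^{-N}$. The second derivative of $\sqrt{1+u^2}$ is bounded below by a positive constant on $[0,1]$. Hence

$$
C'\varepsilon\ge c'\rho(\nu+3)^{-2N}-\Lambda^{3N+1}\rho^2
$$

for constants $C'$ and $0<c'<1$. Choosing $\rho=\tfrac12c'(\nu+3)^{-2N}\Lambda^{-3N-1}$ gives $\varepsilon\ge W^{-O(N+1)}$.

For piecewise affine activations no replacement is needed. The second term is then absent, and we take $\rho=1/2$. ∎

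## Appendix H: Related Works

Earlier results and the ideas we borrow fall into four groups.

- *Exact expressivity.* Arora et al. [2] characterize ReLU networks, and Li et al. [1] separate the MPU from shallow ones. Liu et al. [13] show that conic and quadratic branches enlarge input convex ReLU networks beyond piecewise affine functions. Eigenvalue rectification is used in SPDNet [4], whose expressivity under congruence layers is studied in [14]. Mis et al. [15] represent bounded semialgebraic functions through differential equations, which is a different model from a finite composition of units. These works do not compare second-order and semidefinite activations at arbitrary depth.

- *Conic lifts.* Fawzi [6] proves that $\mathbb S_+^3$ has no second-order cone lift, and Averkov [7] that $\mathbb S_+^n$ needs blocks of order $n$. Networks subtract and compose projections, so those obstructions do not apply to them. Theorem 3 shows that the two hierarchies differ.

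- *Approximation rates.* Gaps between $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$ are known for rational activations [16, 17]. Theorem 5 combines the curvature argument of [17] with piece counting as in [18]. It covers activations with both corners and curvature on one fixed target. Renegar [19] proves a $\log\log(1/\varepsilon)$ lower bound for root finding with arithmetic operations and comparisons. Our lower bound holds even though each unit solves an eigenvalue problem exactly, and Proposition 2 is what makes this possible.

- *Algebraic functions.* The monodromy obstruction to exact formulas is classical [23], and Galois width is due to Duff [3]. The pattern of centering, rescaling and splitting real-rooted polynomials comes from [20], and its combination with blow-ups from [21]. Building symmetric matrices by Euclidean division appears in [22]. Appendix C adds a way to carry out these steps, and to undo the blow-ups, using only Lipschitz cone projections of a prescribed rank.
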